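\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\traces}{\mathit{traces}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal Closure by Counting Prefixes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal causes are obtained from their effects by a universal quantification over similar computations. The Universal Closure Theorem of Carelli, Finkbeiner, and Siber states that such a quantification preserves safety, guarantee, and recurrence properties, provided that its range is given by a prefix-continuous, prefix-closed, and prefix-compact function. We give a short proof of the full theorem, for arbitrary alphabets, that uses no topology. The guarantee and recurrence cases are read off one identity between numbers of prefixes, whose proof needs only K\"onig's lemma, and the safety case follows from the definitions. For finite-state systems with the subset similarity relation, we derive that causes inherit the guarantee and recurrence classes from their effects, and the safety class if the system is input-enabled. An example shows that the last assumption cannot be omitted.
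\end{abstract}

\begin{IEEEkeywords}
Counterfactual reasoning, infinite words, K\"onig's lemma, temporal hierarchy
\end{IEEEkeywords}

\section{Introduction}

Temporal causality explains a property of an observed computation by a property of its inputs. Take a server that issues a grant in exactly those steps in which it receives a request, and the computation
$$\{\mathit{request},\mathit{grant}\}^\omega \enspace .$$
The effect ``at least one grant'' has the cause ``at least one request'', and the effect ``infinitely many grants'' has the cause ``infinitely many requests''. Both facts come from one observation: if we keep some of the observed requests and let the others vary, then the number of requests kept is the least possible number of grants. In this paper, we turn this observation into a general proof.

The notion of a temporal cause is due to Coenen et al.~\cite{Coenen22}. Finkbeiner et al.~\cite{FFMS24} showed that an input sequence belongs to the cause exactly when the effect holds on all computations that are at least as close to the observed one. Carelli, Finkbeiner, and Siber~\cite{CFS25} abstracted this to the \emph{universal preimage} of a language under a set-valued function, and asked which classes of the temporal hierarchy of Manna and Pnueli~\cite{MP90} survive this operation.

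\subsection{Closure Under Universal Preimages}

Their answer is the Universal Closure Theorem~\cite[Thm.~1]{CFS25}: safety, guarantee, and recurrence properties are preserved whenever the function is prefix-continuous, prefix-closed, and prefix-compact. The hypotheses and the conclusion speak only about prefixes of words, but the proof in~\cite{CFS25} passes through topology. It translates the temporal classes into Borel classes and the hypotheses into continuity for the Hausdorff metric on compact sets. It then lifts each Borel class to the space of compact sets, using the Extreme Value Theorem, takes a continuous preimage, and translates back.

A reader who knows the theory of set-valued maps~\cite{Berge63} can avoid the Hausdorff metric. The shortest route that we can assemble from standard results treats safety directly and then takes three steps:
\begin{enumerate}
\item[(a)] Prove the guarantee case by compactness and continuity.
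\item[(b)] Split a recurrence property into a countable intersection of guarantee properties, and apply (a) to each of them.
\item[(c)] Merge the resulting sequence of guarantee properties into one recurrence property. This is the nontrivial direction of a theorem of Landweber~\cite{Landweber69}, and has its own construction and correctness proof.
\end{enumerate}

\subsection{Closure by Counting}

We show that steps (b) and (c) disappear if step (a) is carried out with a counter. Write $\#_\Phi(\sigma)$ for the number of prefixes of $\sigma$ in a finite word language $\Phi$. For a function $f$ that meets the three hypotheses, a one-line rule defines a language $\Psi$ with
$$\#_\Psi(\pi)=\min_{\sigma\in f(\pi)}\#_\Phi(\sigma) \enspace .$$
Asking whether the two sides are positive gives the guarantee case. Asking whether they are infinite gives the recurrence case. So one construction serves both classes, and the topological description of the hierarchy is not used in either direction. The only tool is K\"onig's lemma, which is applied once and whose proof we include. Infinite alphabets and empty sets $f(\pi)$ need no separate treatment.

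We also derive the consequence for causes in finite-state systems under the subset similarity relation. For safety effects, this application needs an assumption that is not stated in~\cite{CFS25}. We prove it for systems that never refuse an input, and give a counterexample for systems that may. The Universal Closure Theorem itself is not affected. We do not revisit the complexity bounds of~\cite{CFS25} or its results on obligation and persistence properties.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:causality} recalls temporal causes. Section~\ref{sec:closure} states the theorem, proves it, and applies it to causes. The proof of the theorem (Section~\ref{sec:proof}) depends only on Section~\ref{sec:words} and Definitions~\ref{def:preimage} and~\ref{def:conditions}. We discuss the origins of the ideas in Section~\ref{sec:related} and conclude in Section~\ref{sec:summary}.

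\section{Preliminaries}\label{sec:prelim}

We follow the terminology of~\cite{CFS25}, with $\NN=\{0,1,\ldots\}$.

\subsection{Words and Properties}\label{sec:words}

An \emph{alphabet} $\Sigma$ may be finite or infinite. The finite and infinite words over it form the sets $\Sigma^*$ and $\Sigma^\omega$. For a word $\pi=\pi_0\pi_1\ldots$, we write $\pi_{(n)}$ for its first $n$ letters and $\pref(\pi)$ for the set of its finite prefixes. This set contains the empty word, and also $\pi$ itself if $\pi$ is finite. An \emph{extension} of $u\in\Sigma^*$ is an infinite word with prefix $u$. For $L\subseteq\Sigma^\omega$, let $\pref_n(L):=\{\pi_{(n)}\mid\pi\in L\}$ and $\pref(L):=\bigcup_{n}\pref_n(L)$. For $\Phi\subseteq\Sigma^*$ and a finite or infinite word $\pi$, let
$$\#_\Phi(\pi):=|\pref(\pi)\cap\Phi|\in\NN\cup\{\infty\}\enspace .$$
Minima are taken in $\NN\cup\{\infty\}$, so that $\min\emptyset=\infty$.

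\begin{definition}[Manna and Pnueli~\cite{MP90}]
A language $L\subseteq\Sigma^\omega$ is
\begin{itemize}
\item a \textbf{safety property} if $L=\{\pi\mid\pref(\pi)\subseteq\Phi\}$,
\item a \textbf{guarantee property} if $L=\{\pi\mid\#_\Phi(\pi)\geq 1\}$,
\item a \textbf{recurrence property} if $L=\{\pi\mid\#_\Phi(\pi)=\infty\}$,
\end{itemize}
for some $\Phi\subseteq\Sigma^*$, which we call a \textbf{witness}.
\end{definition}

\begin{lemma}[K\"onig~\cite{Koenig27}]\label{lem:koenig}
Let $T\subseteq\Sigma^*$ contain all prefixes of its members. If $T$ has at least one, but only finitely many, words of each length, then $\pref(\sigma)\subseteq T$ for some $\sigma\in\Sigma^\omega$.
\end{lemma}

\begin{proof}
The empty word is a prefix of infinitely many words of $T$. If $w$ has this property, then so does $wa$ for some letter $a$, because only finitely many words $wa$ lie in $T$. Appending such letters forever yields $\sigma$.
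\end{proof}

\subsection{Systems}

A \emph{system} $\TT=(S,s_0,\AP,\delta,l)$ has a finite state set $S$, an initial state $s_0$, a finite set $\AP$ of propositions partitioned into inputs $I$ and outputs $O$, transitions $\delta:S\times2^I\to2^S$, and labels $l:S\to2^O$. The set $\traces(\TT)$ consists of the words $(A_0\cup l(s_1))(A_1\cup l(s_2))\ldots$ with $A_j\subseteq I$ and $s_{j+1}\in\delta(s_j,A_j)$ for all $j\in\NN$. We write $\pi|_I$ for the word $(\pi_0\cap I)(\pi_1\cap I)\ldots$, and call $\TT$ \emph{input-enabled} if no set $\delta(s,A)$ is empty.

\section{Temporal Causality}\label{sec:causality}

Causes are defined relative to a notion of closeness to the observed trace $\pi$. Throughout, we use the \emph{subset similarity relation}: $\sigma\leq_\pi\rho$ means that every input changed by $\sigma$ is also changed by $\rho$. With $\sd$ for symmetric difference, this reads
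$$(\sigma_j\sd\pi_j)\cap I\subseteq(\rho_j\sd\pi_j)\cap I\quad\text{for all }j\in\NN\enspace .$$

\begin{definition}[Temporal Cause~\cite{FFMS24,CFS25}]
Given a system $\TT$, a trace $\pi\in\traces(\TT)$, and an effect $E\subseteq(2^{\AP})^\omega$, a set $C\subseteq(2^I)^\omega$ is a \textbf{cause} of $E$ on $\pi$ in $\TT$ if it meets three conditions.
\begin{itemize}
\item \textbf{SAT:} $\pi|_I\in C$, and $E$ contains every $\sigma\in\traces(\TT)$ with $\sigma|_I=\pi|_I$.
\item \textbf{CF:} For each $\rho\in(2^I)^\omega\setminus C$, some $\sigma\in\traces(\TT)\setminus E$ satisfies $\sigma\leq_\pi\rho$.
\item \textbf{MIN:} No proper subset of $C$ meets \textbf{SAT} and \textbf{CF}.
\end{itemize}
\end{definition}

These conditions leave only one candidate, namely
$$D:=\{\rho\in(2^I)^\omega\mid\forall\sigma\in\traces(\TT):\sigma\leq_\pi\rho\rightarrow\sigma\in E\}\enspace .$$

\begin{lemma}[Finkbeiner et al.~\cite{FFMS24}]\label{lem:cause}
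A set $C$ is a cause of $E$ on $\pi$ in $\TT$ iff $C=D$ and $\pi|_I\in D$.
\end{lemma}

\begin{proof}
Condition \textbf{CF} says that $D\subseteq C$. Since $\sigma\leq_\pi\pi|_I$ is equivalent to $\sigma|_I=\pi|_I$, condition \textbf{SAT} says that $\pi|_I\in C\cap D$. Hence no set meets both conditions if $\pi|_I\notin D$, and otherwise exactly the supersets of $D$ do.
\end{proof}

\section{Closure Under Causal Inference}\label{sec:closure}

The set $D$ is an instance of the following operation.

\begin{definition}[\cite{CFS25}]\label{def:preimage}
The \textbf{universal preimage} of $L\subseteq\Sigma_2^\omega$ under $f:\Sigma_1^\omega\to\mathcal{P}(\Sigma_2^\omega)$ is
$$f_U^{-1}(L):=\{\pi\in\Sigma_1^\omega\mid f(\pi)\subseteq L\}\enspace .$$
\end{definition}

Section~\ref{sec:formulation} states the closure theorem for this operation, Section~\ref{sec:proof} proves it, and Section~\ref{sec:causes} returns to causes.

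\subsection{Linguistic Formulation}\label{sec:formulation}

Think of $\pref(f(\pi))$ as a tree. The hypotheses ask that each level is determined by a finite part of $\pi$, that all infinite branches belong to $f(\pi)$, and that each level is finite.

\begin{definition}[\cite{CFS25}]\label{def:conditions}
We call $f:\Sigma_1^\omega\to\mathcal{P}(\Sigma_2^\omega)$
\begin{itemize}
\item \textbf{prefix-continuous} if all $\pi$ and $n$ admit an $m$ such that $\pref_n(f(\pi'))=\pref_n(f(\pi))$ for every extension $\pi'$ of $\pi_{(m)}$;
\item \textbf{prefix-closed} if, for all $\pi$, the set $f(\pi)$ contains every $\sigma\in\Sigma_2^\omega$ with $\pref(\sigma)\subseteq\pref(f(\pi))$;
\item \textbf{prefix-compact} if all sets $\pref_n(f(\pi))$ are finite.
\end{itemize}
\end{definition}

In the first condition, $m$ can be replaced by any larger number.

\begin{theorem}[Universal Closure~\cite{CFS25}]\label{thm:main}
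Let $\Sigma_1,\Sigma_2$ be arbitrary alphabets, let $f:\Sigma_1^\omega\to\mathcal{P}(\Sigma_2^\omega)$ be prefix-continuous, prefix-closed, and prefix-compact, and let $L\subseteq\Sigma_2^\omega$. Then $f_U^{-1}(L)$ is
\begin{enumerate}
\item a safety property if $L$ is one,
\item a guarantee property if $L$ is one,
\item a recurrence property if $L$ is one.
\end{enumerate}
\end{theorem}

For causes, the theorem has the following consequence.

\begin{corollary}[Causality Closure, cf.~\cite{CFS25}]\label{cor:causes}
Let $C$ be a cause of $E$ on $\pi$ in a finite-state system $\TT$, with respect to the subset similarity relation. Then $C$ is
\begin{enumerate}
\item a safety property if $E$ is one and $\TT$ is input-enabled,
\item a guarantee property if $E$ is one,
\item a recurrence property if $E$ is one.
\end{enumerate}
\end{corollary}

\subsection{Proof via Counting}\label{sec:proof}

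The idea is to read $\pi$ from left to right and to mark the current prefix whenever one more mark is certain not to exceed the desired total.

\begin{lemma}[Counting]\label{lem:count}
Let $f:\Sigma_1^\omega\to\mathcal{P}(\Sigma_2^\omega)$ be prefix-continuous, prefix-closed, and prefix-compact. For every $\Phi\subseteq\Sigma_2^*$ there is a $\Psi\subseteq\Sigma_1^*$ such that, for all $\pi\in\Sigma_1^\omega$,
$$\#_\Psi(\pi)=\min_{\sigma\in f(\pi)}\#_\Phi(\sigma)\enspace .$$
\end{lemma}

\begin{proof}
Call the right-hand side $\mu(\pi)$. Define $\Psi$ by induction on length: if $u$ has exactly $k$ proper prefixes in $\Psi$, then
\begin{equation}\label{eq:rule}
u\in\Psi\ :\Longleftrightarrow\ \mu(\pi')>k\text{ for every extension }\pi'\text{ of }u .
\end{equation}

\emph{The first direction:} $\#_\Psi(\pi)\leq\mu(\pi)$. For every $k\in\NN$ with $\#_\Psi(\pi)>k$, rule~\eqref{eq:rule} for the $(k+1)$-st prefix of $\pi$ in $\Psi$ gives $\mu(\pi)>k$.

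\smallskip
\emph{The second direction:} $\mu(\pi)\leq\#_\Psi(\pi)$. We may assume that $k:=\#_\Psi(\pi)$ is finite. The set
$$T:=\{w\in\pref(f(\pi))\mid\#_\Phi(w)\leq k\}$$
contains all prefixes of its members, and by prefix-compactness it has finitely many words of each length $n$. It also has at least one. Indeed, for all large $m$, the word $\pi_{(m)}$ has exactly $k$ proper prefixes in $\Psi$ and is not in $\Psi$. By~\eqref{eq:rule}, it has an extension $\pi'$ such that $\#_\Phi(\sigma')\leq k$ for some $\sigma'\in f(\pi')$. If $m$ is large enough, prefix-continuity gives $\sigma'_{(n)}\in\pref_n(f(\pi))$, and so $\sigma'_{(n)}\in T$.

Lemma~\ref{lem:koenig} now yields an infinite word $\sigma$ with $\pref(\sigma)\subseteq T$. Then $\#_\Phi(\sigma)\leq k$, and $\sigma\in f(\pi)$ because $f$ is prefix-closed. Hence $\mu(\pi)\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
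Let $\Phi$ be a witness for $L$, and put $C:=f_U^{-1}(L)$.

\emph{1)}: Here $\pi\in C$ iff $\pref(f(\pi))\subseteq\Phi$. We show that $\pref(C)$ is a witness for $C$. Clearly, $\pi\in C$ implies $\pref(\pi)\subseteq\pref(C)$. Conversely, suppose that every prefix of $\pi$ has an extension in $C$. For each $n$, prefix-continuity then gives a $\pi'\in C$ with $\pref_n(f(\pi))=\pref_n(f(\pi'))\subseteq\Phi$. Hence $\pi\in C$.

\emph{2) and 3)}: Here $L=\{\sigma\mid\#_\Phi(\sigma)\geq t\}$, with $t=1$ and $t=\infty$, respectively. With $\Psi$ from Lemma~\ref{lem:count},
$$\pi\in C\iff\min_{\sigma\in f(\pi)}\#_\Phi(\sigma)\geq t\iff\#_\Psi(\pi)\geq t\enspace .$$
Hence $\Psi$ is a witness for $C$ of the same kind.
\end{proof}

This finishes the proof. We add an illustration of the rule and a comment on the one tool that was used.

\begin{example}
Over $\{0,1\}$, let $f(\pi)$ consist of the words $\sigma$ with $\sigma_{2j},\sigma_{2j+1}\geq\pi_j$ for all $j$, and let $\Phi$ consist of the words that end in $1$. Then $\mu(\pi)$ is twice the number of ones in $\pi$. On $\pi=10^\omega$, the first letter already justifies two marks. Rule~\eqref{eq:rule} places them one at a time, on $1$ and on $10$, and marks no other prefix.
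\end{example}

\begin{remark}
K\"onig's lemma is no detour, since the theorem immediately gives it back for binary trees. Let $T\subseteq\{0,1\}^*$ contain all prefixes of its members and have no infinite branch. Reading pairs of words as words of pairs, take $f(\pi):=\{\pi\}\times\{0,1\}^\omega$, which meets the three hypotheses, and the guarantee property $L$ with witness $\{(0^{|w|},w)\mid w\notin T\}$. Then $0^\omega\in f_U^{-1}(L)$, so $0^m1^\omega\in f_U^{-1}(L)$ for some $m$ by statement~2). Thus every infinite binary word leaves $T$ within $m$ letters, and $T$ is finite.
\end{remark}

\subsection{Causes and Non-Closure of Safety in Blocking Systems}\label{sec:causes}

To apply the theorem to causes, we let $f$ range over runs instead of traces. The three hypotheses can then be checked position by position.

\begin{proof}[Proof of Corollary~\ref{cor:causes}]
If $\TT$ is input-enabled, put $S':=S$ and $\delta':=\delta$. Otherwise, add a new state to get $S':=S\cup\{\bot\}$, and let $\delta'(s,A)$ be $\delta(s,A)$ where this is defined and nonempty, and $\{\bot\}$ elsewhere. For $\rho\in(2^I)^\omega$, let $f(\rho)$ consist of the infinite words $(A_0,s_1)(A_1,s_2)\ldots$ over $2^I\times S'$ that satisfy
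\begin{equation}\label{eq:run}
\begin{gathered}
s_{j+1}\in\delta'(s_j,A_j)\quad\text{and}\\
(A_j\sd\pi_j)\cap I\subseteq(\rho_j\sd\pi_j)\cap I
\end{gathered}
\end{equation}
for all $j$. A word of length $n$ that satisfies~\eqref{eq:run} for all $j<n$ can be continued forever with $A_j:=\rho_j$, since $\delta'$ has no empty values. So $\pref_n(f(\rho))$ consists of exactly these words. This set is finite and depends on $\rho$ only through $\rho_{(n)}$. Moreover, an infinite word with all prefixes in $\pref(f(\rho))$ satisfies~\eqref{eq:run} for all $j$. Thus $f$ meets the hypotheses of Theorem~\ref{thm:main}.

On finite or infinite words without $\bot$, let $h$ replace each letter $(A,s)$ by $A\cup l(s)$. For a language $X$ of finite (infinite) words over $2^{\AP}$, let $X'$ consist of the finite (infinite) words over $2^I\times S'$ that contain $\bot$ or are mapped into $X$ by $h$. The words of $f(\rho)$ without $\bot$ are mapped onto $\{\sigma\in\traces(\TT)\mid\sigma\leq_\pi\rho\}$. Hence $C=f_U^{-1}(E')$ by Lemma~\ref{lem:cause}.

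Let $\Phi$ be a witness for $E$. We claim that $\Phi'$ is a witness of the same kind for $E'$. It classifies an infinite word $r$ without $\bot$ correctly, because $r_{(n)}\in\Phi'$ iff $h(r)_{(n)}\in\Phi$. In case~1) there are no other words. In cases~2) and~3), an infinite word with $\bot$ lies in $E'$ and has infinitely many prefixes in $\Phi'$, as required. Now apply Theorem~\ref{thm:main} to $E'$.
\end{proof}

In~\cite[Cor.~1]{CFS25}, the safety case is stated for all finite-state systems, and the definition of a system there permits empty successor sets. Input-enabledness may well have been intended, but it cannot be left out.

\begin{proposition}\label{prop:blocking}
There are a three-state system that is not input-enabled, a trace, and a safety effect whose cause under the subset similarity relation is not a safety property.
\end{proposition}

\begin{proof}
Take $I=\{a\}$, $O=\{o\}$, and states $s_0,p,q$, of which only $q$ is labeled with $o$. Let $\delta(s_0,\emptyset)=\{p\}$ and $\delta(p,A)=\{p\}$ for all $A$. Let $\delta(s_0,\{a\})=\delta(q,\{a\})=\{q\}$ and $\delta(q,\emptyset)=\emptyset$. Consider $\pi=\emptyset^\omega$ and the safety effect $E$ that $o$ never occurs.

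The only trace outside $E$ is $\{a,o\}^\omega$, and $\{a,o\}^\omega\leq_\pi\rho$ holds exactly for $\rho=\{a\}^\omega$. By Lemma~\ref{lem:cause}, the cause exists and consists of all input sequences except $\{a\}^\omega$. Every finite input word is a prefix of a member of this set. A safety witness would therefore contain all finite words and admit $\{a\}^\omega$ as well.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph*{Methodology}
The ideas behind our proof are classical. In topological language, the second direction of Lemma~\ref{lem:count} shows that $\mu$ is lower semicontinuous. This is a discrete instance of one half of Berge's maximum theorem~\cite{Berge63}, and K\"onig's lemma~\cite{Koenig27} is the usual form of compactness for it. Boker et al.~\cite{BHMS} study quantitative properties that, like $\#_\Phi$ and $\mu$, are suprema of values attached to prefixes, under the name of quantitative co-safety.

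Rule~\eqref{eq:rule} adapts a familiar device: emit a signal each time the next of a sequence of conditions has been confirmed. It underlies Landweber's description of countable intersections of open sets~\cite{Landweber69}. A finite-state relative is the breakpoint construction of Miyano and Hayashi~\cite{MH84}, which~\cite{CFS25} uses to bound the size of causes for $\omega$-regular recurrence effects. Our argument for safety is the standard one, based on the view of safety properties as limit-closed sets~\cite{AS85}.

What we contribute is the exact counting identity as the statement to prove, together with a rule for which checking the construction and applying compactness are the same step. Apart from Lemma~\ref{lem:koenig}, none of the results above is used in our proofs.

\paragraph*{Causality}
Closure under causal inference was shown for effects built with the next operator alone by Beutner et al.~\cite{BFFS23}, and for $\omega$-regular effects, on lasso-shaped traces and with $\omega$-regular similarity relations, by Finkbeiner et al.~\cite{FFMS24}. The closest work is that of Carelli, Finkbeiner, and Siber~\cite{CFS25}, to whom Theorem~\ref{thm:main}, its hypotheses, and its application to causes are due. We know of no other published proof of the theorem in this form. More recently, Frenkel and Rutman Moshe~\cite{FR26} have studied sufficient reasons, a different kind of explanation for temporal effects.

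\section{Summary \& Conclusion}\label{sec:summary}

We have proved the Universal Closure Theorem directly from the definitions of the temporal classes.
\begin{enumerate}
\item For a prefix-continuous, prefix-closed, and prefix-compact function $f$, the minimum of a prefix count over $f(\pi)$ is a prefix count of $\pi$.
\item Closure of guarantee and recurrence properties under $f_U^{-1}$ is this fact at the thresholds $1$ and $\infty$. Closure of safety properties uses prefix-continuity alone.
\item In finite-state systems with the subset similarity relation, causes inherit the guarantee and recurrence classes. They inherit the safety class in input-enabled systems, but not in all systems.
\end{enumerate}
The language $\Psi$ is defined by quantifying over infinite extensions, so the proof by itself gives no algorithm. For automata constructions and their sizes, we refer to~\cite{FFMS24,CFS25}.

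\end{document}
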